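\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mc{\mathcal}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Round Complexity of Decentralized Convex Optimization Beyond the Black-Box Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized methods are called optimal when they match lower bounds that restrict what a node may compute from its data. Those bounds leave open whether a node that inspects its entire dataset, and sends a large summary of it, could finish in far fewer rounds. We show that in the worst case it cannot. For smooth and strongly convex costs with condition number $Q$, split between two parts of a network at distance $D$, \emph{every} randomized protocol needs $\Omega(D\sqrt Q\log\frac1\epsilon)$ rounds, which is the rate of Nesterov's method. Local computation is unlimited, and the required dimension $p$ grows only logarithmically with the message length.

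The same approach shows that linear programming, Chebyshev regression and regularized logistic regression need $\wt\Omega(Dp^{1/3})$ rounds for messages of any polynomial length, and $\wt\Omega(p^{1/3})$ passes for streaming algorithms with any polynomial memory. For Chebyshev regression this exponent is the best possible. Finally, we give a protocol for a bounded number of data sites that sends one vector per link per round and minimizes arbitrary convex costs to high accuracy in $\wt{\mc O}(p+\Delta\sqrt p)$ rounds, where $\Delta$ is the diameter. The term $\Delta\sqrt p$ is optimal when the nodes make polynomially many first-order queries.
\end{abstract}

\section{Introduction}
We study how many rounds of communication $n$ nodes need in order to solve
\[
\mbox{P1}:\qquad \min_{x\in\R^p}\;F(x)=\frac1n\sum_{i=1}^nf_i(x),
\]
where only node $i$ knows $f_i$. Typically $f_i$ is an average loss over a dataset that is too large to transmit. Xin, Khan and Kar~\cite{XKK} showed that for large datasets, gradient tracking with variance reduction makes the computation per node independent of the network. Communication does not disappear in this way. Their GT-SVRG uses $\mc O(Q^2(1-\sigma)^{-2}\log Q\log\frac1\epsilon)$ rounds, where $Q$ is the condition number and $1-\sigma$ is the spectral gap. They compare it with methods that do more local work, such as evaluating proximal maps or dual gradients. This raises the question of how many rounds \emph{any} amount of local work can save.

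The accepted answer is that the dependence on $Q$ cannot be better than $\sqrt Q$~\cite{AS,Scaman17}. It is proved by splitting a tridiagonal quadratic between two groups of nodes and restricting the vectors that a node may form. Without that restriction the instance is trivial, because a quadratic can be sent in one message of $\mc O(p^2)$ numbers. The argument therefore says nothing about exchanging Hessians, sketches, coresets or selected samples. It is consistent with a protocol that solves every convex problem with polylogarithmically many exchanges of polynomial size. We prove that no such protocol exists.

\emph{Related work:} Round lower bounds under span or oracle restrictions are given in~\cite{AS,Scaman17,Scaman18,HBM,YK}. Arjevani and Shamir~\cite{AS} also treat unrestricted protocols with a single round. The unrestricted bounds of~\cite{TL,KA,VWW,Ghadiri} concern the total number of bits. They are polynomial in $p$ and hence do not constrain protocols with large polynomial messages. For linear programs, the lower bound of~\cite{AKZ} gives a number of rounds at most logarithmic in the number of constraints. The polynomial pass bounds for weighted minimum cut in~\cite{ACK} use exponentially large weights and subquadratic memory. On the algorithmic side, interior-point methods need $\wt{\mc O}(\sqrt p)$ weighted least-squares solves for linear programming~\cite{LS}, and ball acceleration needs $\wt{\mc O}(p^{1/3})$ such solves for approximate Chebyshev regression~\cite{Ball,JLS}.

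Our lower bounds combine four known ideas: Nesterov's chain~\cite{Nesterov}, pointer chasing~\cite{NW,Yeh}, its transfer to networks~\cite{NDP}, and the use of many almost orthogonal vectors in convex problems~\cite{AgS,Feldman}. What is new is a convex program whose minimizer spells out the path of the pointers and whose condition number is independent of the size of the pointer tables.

\textit{Main contributions:}
\begin{enumerate}[(i)]
\item The bound $\Omega(D\sqrt Q\log\frac1\epsilon)$ holds for all protocols, with no logarithmic loss. So do the classical bounds for smooth convex and Lipschitz convex costs.
\item Standard learning problems, given by explicit data, need a number of rounds or streaming passes that is polynomial in the dimension.
\item For few data sites, the $\wt{\mc O}(\Delta p)$ rounds of the cutting-plane method can be reduced to $\wt{\mc O}(p+\Delta\sqrt p)$ at the same bandwidth. The second term is optimal in the oracle model.
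\end{enumerate}
To our knowledge, (i) and (ii) are the first polynomial round lower bounds for convex optimization that allow arbitrary local computation and messages of arbitrary polynomial length. We do not determine the exact dependence on $p$ for unrestricted protocols at high accuracy; see Remark~\ref{open}.

\textit{Outline of the paper:} Section~\ref{dev} describes the model and the hard instances. Section~\ref{main} states the results. Section~\ref{general} develops the pointer-chasing tools, which Sections~\ref{smooth} and~\ref{data} apply. Section~\ref{fixed} treats few data sites, and Section~\ref{concl} concludes.

\textit{Basic notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_H^2=x^\top Hx$, and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive absolute constants. The symbols $\wt{\mc O},\wt\Omega,\wt\Theta$ hide logarithmic factors.

\section{Model and Instance Development}\label{dev}
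\subsection{Protocols}
The network is a known, strongly connected directed graph of diameter $\Delta$. In each round of a \emph{$b$-bit protocol}, every node sends a string of $b$ bits to each out-neighbor. The string may be any function of the node's entire input, the messages it has received, and shared random bits. After the last round, a designated node outputs $\wh x$. With fixed precision, first-order methods have $b=\wt{\mc O}(p)$ and methods that send Hessians have $b=\wt{\mc O}(p^2)$. Some bound on $b$ is necessary, since otherwise the nodes could send their inputs.

\subsection{Hiding a path in a convex program}\label{hide}
Fix a length $T$ and a tolerance $\eta\in(0,\frac12]$, and let
\[
M=(32nbT)^4,\qquad \mc V=\mathbb Z_M^2,\qquad w=\lceil9\eta^{-2}\ln M\rceil .
\]
Our instances have two ingredients.

(i) \textit{A random path:} Let $h_1,\dots,h_T:\mathbb Z_M\to\mathbb Z_M$ be independent uniformly random functions, called \emph{tables}. Each defines a permutation of $\mc V$,
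\[
\pi_k(y,z)=(z,\;y+h_k(z)).
\]
The path is $v_0=(0,0)$ and $v_k=\pi_k(v_{k-1})$. Thus $v_k=(z_k,z_{k+1})$, where $z_0=z_1=0$ and $z_{k+1}=z_{k-1}+h_k(z_k)$.

(ii) \textit{A public codebook:} Fix unit vectors $u_v\in\{\pm w^{-1/2}\}^w$, $v\in\mc V$, such that
\begin{equation}\label{code}
|\ip{u_v}{u_{v'}}|\le\eta\qquad\text{for } v\ne v'.
\end{equation}
They exist because, by Hoeffding's inequality, random signs fail with probability at most $M^4e^{-w\eta^2/2}<1$.

The variable is $x=(x_0,\dots,x_T)$, with blocks $x_k\in\R^w$. Table $k$ defines the linear forms
\[
\ell_{k,v}(x)=\ip{u_v}{x_{k-1}}-\ip{u_{\pi_k(v)}}{x_k},\qquad v\in\mc V.
\]
Keeping all of them small forces a signal along $u_v$ in block $k-1$ to reappear along $u_{\pi_k(v)}$ in block $k$. Only the form with $v=v_{k-1}$ matters at the solution, and its owner does not know which one that is. By~\eqref{code}, the other forms see a fraction $\mc O(\eta)$ of the signal, so a small dead zone makes them inactive. The dead zone also attenuates the signal by a fraction $\mc O(\eta)$ per block. This is affordable, because the minimizer of Nesterov's chain already decays at rate $Q^{-1/2}$.

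\section{Main Results}\label{main}
\begin{assump}\label{net}
There are disjoint sets of nodes $\mc A,\mc B$, each of size $\alpha n\ge1$, such that every directed path from $\mc A$ to $\mc B$ has at least $D$ edges.
\end{assump}
\begin{assump}\label{sc}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $Q=L/\mu$, and $x^*$ for the minimizer of $F$.
\end{assump}
\noindent A lower bound under Assumption~\ref{sc} also applies under the weaker hypothesis of~\cite{XKK} that only $F$ is strongly convex.

\begin{theorem}[Smooth and strongly convex costs]\label{T1}
Let Assumption~\ref{net} hold, and let $\alpha Q\ge20$ and $0<\epsilon\le e^{-40}$. Suppose that
\[
p\ge C(\alpha Q)^{3/2}\ln\tfrac1\epsilon\cdot\ln\!\big(nbQ\ln\tfrac1\epsilon\big).
\]
There is a distribution over instances satisfying Assumption~\ref{sc} on which every $b$-bit protocol with at most
\[
c\,D\sqrt{\alpha Q}\,\ln\tfrac1\epsilon
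\]
rounds has $\|\wh x-x^*\|^2>\epsilon\|x^*\|^2$ with probability at least $0.98$.
\end{theorem}

In the next two corollaries, $\alpha$ is a constant and the ratios $Q$, $1/\epsilon$, $LR^2/\epsilon$, $GR/\epsilon$ that occur are large enough. The dimension is at least a fixed polynomial in these ratios and $\ln(nb)$. A protocol must succeed with probability $1/2$ on every instance.

\begin{cor}[Dependence on the spectral gap]\label{C1}
Let $\sigma$ be the second largest singular value of a doubly stochastic weight matrix. There are undirected networks on which every $b$-bit protocol needs $\Omega(\sqrt{Q/(1-\sigma)}\log\frac1\epsilon)$ rounds, and directed networks on which it needs $\Omega(\sqrt Q(1-\sigma)^{-1}\log\frac1\epsilon)$ rounds. In both families $1-\sigma$ can be arbitrarily small.
\end{cor}

\begin{cor}[Other function classes]\label{C2}
Let $\|x^*\|\le R$. To reach $F(\wh x)-F(x^*)\le\epsilon$, every $b$-bit protocol needs $\Omega(D\sqrt{LR^2/\epsilon})$ rounds for convex $L$-smooth costs. It needs $\Omega(DGR/\epsilon)$ rounds for convex costs that are $G$-Lipschitz on the ball of radius $R$.
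\end{cor}

\begin{theorem}[Problems with explicit data]\label{T2}
Let Assumption~\ref{net} hold and $p\ge C\ln(nbp)$. For each task below, with $m=(nbp)^{\mc O(1)}$ samples per node, every $b$-bit protocol that succeeds with probability $1/2$ on all inputs needs
\[
\Omega\Big(D\big(p/\ln(nbp)\big)^{1/3}\Big)
\]
rounds.
\begin{enumerate}[(a)]
\item Find a point that minimizes $\max_j|\ip{a_j}{x}-y_j|$ up to a factor of two.
\item Given unit vectors $\theta_j$ that are separable from the origin with margin $c/\sqrt p$, find $x$ with all $\ip{\theta_j}{x}>0$.
\item With $N=nm$ and $\lambda=\Theta(1/(pN\ln^2N))$, minimize
$\frac1N\sum_j\ln(1+e^{-\ip{\theta_j}{x}})+\frac\lambda2\|x\|^2$
to additive error $1/(4N)$, where the $\theta_j$ are unit vectors.
\end{enumerate}
\end{theorem}

\begin{cor}[Streaming]\label{C3}
For $p\ge C\ln(bp)$, a streaming algorithm with $b$ bits of memory needs $\Omega((p/\ln(bp))^{1/3})$ passes for each task in Theorem~\ref{T2}, and hence for linear programming.
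\end{cor}

The last two theorems concern a few data sites joined by a network of relays.

\begin{assump}\label{sites}
Only $s$ nodes, called sites, hold costs. These costs $f_1,\dots,f_s$ are convex and $G$-Lipschitz on the ball of radius $R$ about the origin. Each is accessed through an oracle that returns a value and a subgradient. The goal is to minimize $\frac1s\sum_if_i$ over the ball to additive error $\epsilon GR$, where $0<\epsilon<1$.
\end{assump}

\begin{theorem}[A protocol for few sites]\label{T3}
Let Assumption~\ref{sites} hold and $\Lambda=\ln(4sp/\epsilon)$. There is an $\mc O(p\Lambda)$-bit protocol that succeeds with probability $0.9$ in
\[
\mc O\big((sp+\Delta\sqrt{sp})\Lambda^2\big)
\]
rounds, with $(sp\Lambda)^{\mc O(1)}$ oracle calls.
\end{theorem}

\begin{theorem}[A matching oracle bound]\label{T4}
Let Assumption~\ref{sites} hold with two sites at directed distance $D$, and let $\epsilon\le1/p$. Consider a protocol with messages of unlimited length that makes at most $S\ge1$ oracle calls, where $p\ge C\ln(4pS)$. If it succeeds with probability $1/2$ on all inputs, it needs $\Omega(D\sqrt{p/\ln(4pS)})$ rounds.
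\end{theorem}

\begin{rmk}[\textbf{Tightness}]
Nesterov's method, run over spanning trees, takes $\mc O(\Delta\sqrt Q\log\frac1\epsilon)$ rounds. Theorem~\ref{T1} is therefore tight up to a constant whenever $\alpha=\Omega(1)$ and $D=\Omega(\Delta)$, as on paths, rings and square grids. A weighted least-squares solve needs one aggregation of a $p\times p$ matrix, so the method of~\cite{JLS} shows that the exponent $1/3$ in Theorem~\ref{T2}(a) is optimal. For two sites at distance $\Theta(\Delta)$ with $\Delta\ge\sqrt p$, Theorems~\ref{T3} and~\ref{T4} give $\wt\Theta(\Delta\sqrt p)$ rounds at inverse polynomial accuracy.
\end{rmk}

\begin{rmk}[\textbf{Big data regime}]
The hard inputs have size polynomial in $n,b,T$ and exceed the total communication, as they must. So the bounds concern datasets too large to ship. Task (c) is the model used in the experiments of~\cite{XKK}, with the labels absorbed into the features and a smaller regularization weight.
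\end{rmk}

\begin{rmk}[\textbf{What is not settled}]\label{open}
For unrestricted protocols at high accuracy, even with two sites, our bounds leave the exponent of $p$ between $1/3$ and $1/2$. Theorem~\ref{T3} improves on cutting planes only for small $s$, and we do not claim that its dependence on $s$ is optimal. Theorem~\ref{T1} does not apply to quadratic costs.
\end{rmk}

\section{Lower Bound Analysis:\\ A General Pointer-Chasing Approach}\label{general}
We first consider two parties. Alice holds the tables of odd index and Bob those of even index. In each round both send a message. The next lemma adapts the argument of~\cite{NW,Yeh} to our recursion.

\begin{lem}\label{pc}
Let $k\le T$. Consider a deterministic protocol with at most $k-1$ rounds, whose transcript takes at most $2^B$ values. Any function of the transcript equals $z_{k+1}$ with probability at most $1/M+T\delta$, where
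\[
\delta=\sqrt{(B+T\log_2M)/(2M)}.
\]
\end{lem}
\begin{proof}
Pad the protocol with empty rounds. Let $V_r$ consist of the first $r$ rounds of messages and of $z_0,\dots,z_{r+1}$. Each entry of $V_r$ is determined by earlier entries and one party's input. Hence the two inputs are independent given $V_r$.

Let $e_r$ be the expected total variation distance between the law of $z_{r+2}$ given $V_r$ and the uniform law. Then $e_0=0$. We show that $e_{r+1}\le e_r+\delta$ for $r+2\le T$.

By symmetry, suppose that Bob holds $h_{r+2}$, and let $m_B$ be his message in round $r+1$. Alice's message in that round and $z_{r+2}$ are determined by $V_r$ and her input. Given $V_r$, they are therefore independent of Bob's input and $m_B$. For fixed $z$, let $\tau(z)\in[0,1]$ be the distance from uniform of the law of $h_{r+2}(z)$ given $(V_r,m_B)$. Since $z_{r+3}=z_{r+1}+h_{r+2}(z_{r+2})$, this independence gives
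\[
e_{r+1}=\E\,\tau(z_{r+2})\le e_r+\frac1M\sum_z\E\,\tau(z).
\]
The entries of $h_{r+2}$ are independent, so
\[
\sum_zI\big(h_{r+2}(z);V_r,m_B\big)\le H(V_r,m_B)\le B+T\log_2M .
\]
By the inequalities of Pinsker and Jensen, $\frac1M\sum_z\E\tau(z)\le\delta$. Thus $e_{k-1}\le T\delta$. The guess is a function of $V_{k-1}$, and the claim follows.
\end{proof}

We next turn a network protocol into a two-party protocol. Suppose that Alice knows the inputs in $\mc A$, Bob knows those in $\mc B$, and all other inputs are public. Divide the rounds into blocks of length $D$. By Assumption~\ref{net}, the messages sent from $\mc B$ during block $j$ depend on the messages sent from $\mc A$ only through blocks $1,\dots,j-1$. So block $j$ can be simulated in two \emph{turns}:
\begin{enumerate}[(i)]
\item Bob simulates the nodes outside $\mc A$ as far as needed, and announces everything sent from $\mc B$ in block $j$.
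\item Alice simulates the nodes outside $\mc B$, and announces everything sent from $\mc A$ in block $j$.
\end{enumerate}

\begin{lem}\label{netlem}
Let the inputs in $\mc A$ be determined by the odd tables, those in $\mc B$ by the even tables, and let the others be fixed. If $2\lceil t/D\rceil+2\le k\le T$, then after $t$ rounds of a $b$-bit protocol, any given node guesses $v_k$ with probability at most $1/100$.
\end{lem}
\begin{proof}
Fix the random bits. Run the simulation above, and add a turn in which the node's guess of $z_{k+1}$ is announced. This takes at most $k-1$ two-party rounds. Since $t\le nT$, we may take $B=n^3bT+\log_2M$. As $\log_2M\le24nbT$, we have $B+T\log_2M\le49n^3bT^2$. Hence $T\delta\le5/1024$, and Lemma~\ref{pc} applies.
\end{proof}

\section{Analysis for Smooth and Strongly Convex Costs}\label{smooth}
\subsection{The instance and its minimizer}
Set
\[
\gamma=\sqrt{\frac5{\alpha Q}}\le\frac12,\qquad q=1-\gamma,\qquad \kappa=\frac{2\mu q}{\gamma^2},
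\]
and use Section~\ref{hide} with
\[
\eta=\frac\gamma4,\qquad T=\Big\lfloor\frac1{4\gamma}\ln\frac1{9\epsilon}\Big\rfloor .
\]
The hypothesis on $p$ gives $(T+1)w\le p$. Any remaining coordinates enter only the term $\frac\mu2\|x\|^2$ below. Define
\begin{align*}
P_k&=\big\{x:\ \ell_{k,v}(x)\le\tfrac\gamma2q^{k-1}\ \text{ for all }v\in\mc V\big\},\\
f_0(x)&=\frac\mu2\|x\|^2-\frac\mu\gamma\ip{u_{v_0}}{x_0}+\frac{\mu q}{2\gamma}\|x_T\|^2 .
\end{align*}
Each node in $\mc A$ holds
\[
f_0(x)+\frac\kappa\alpha\sum_{k\text{ odd}}\dist^2(x,P_k).
\]
Each node in $\mc B$ holds the same expression with $k$ even, and every other node holds $f_0$. Therefore
\[
F=f_0+\kappa\sum_{k=1}^T\dist^2(\cdot,P_k).
\]

\begin{lem}\label{minimizer}
These costs satisfy Assumption~\ref{sc}, and the minimizer of $F$ has blocks $x_k^*=q^ku_{v_k}$ for $0\le k\le T$.
\end{lem}
\begin{proof}
The squared distance to a closed convex set is convex and $2$-smooth, however many constraints define the set. The term for $P_k$ depends only on blocks $k-1$ and $k$, so terms of equal parity act on disjoint blocks. Each cost is therefore $\mu$-strongly convex, with smoothness constant at most
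\[
\frac\mu\gamma+\frac{2\kappa}\alpha\le\frac{5\mu}{\alpha\gamma^2}=L.
\]

Let $x^*$ be the stated point. We have $\ell_{k,v_{k-1}}(x^*)=\gamma q^{k-1}$. The projection $y$ of $x^*$ onto the half-space $\{\ell_{k,v_{k-1}}\le\frac\gamma2q^{k-1}\}$ changes only two blocks:
\[
y_{k-1}=q^{k-1}\big(1-\tfrac\gamma4\big)u_{v_{k-1}},\quad
y_k=q^{k-1}\big(1-\tfrac{3\gamma}4\big)u_{v_k}.
\]
If $v\ne v_{k-1}$, then $\pi_k(v)\ne v_k$, and~\eqref{code} gives $\ell_{k,v}(y)\le2\eta q^{k-1}=\frac\gamma2q^{k-1}$. So $y\in P_k$, and $y$ is also the projection onto $P_k$.

The gradient of $\kappa\dist^2(\cdot,P_k)$ at $x^*$ is thus $2\kappa(x^*-y)$. It equals $\frac\mu\gamma q^ku_{v_{k-1}}$ in block $k-1$ and $-\frac\mu\gamma q^ku_{v_k}$ in block $k$. For $0<k<T$, block $k$ of $\nabla F(x^*)$ is
\[
\mu q^k\Big(1-\frac1\gamma+\frac q\gamma\Big)u_{v_k}=0 .
\]
For $k=0$ and $k=T$, the missing term is supplied by $f_0$, and the same identity holds.
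\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{T1}]
Let $J=\lceil1/\gamma\rceil$. Since $\epsilon\le e^{-40}$, we have $T\ge8/\gamma\ge\max\{4J,16\}$. Consider a protocol with $t\le DT/4$ rounds. Each of the last $J$ blocks has index
\[
k>3T/4\ge T/2+4\ge2\lceil t/D\rceil+2 .
\]
Call such a block \emph{accurate} if $\|\wh x_k-x_k^*\|<q^k/2$. Distinct codewords are at distance at least one, so in an accurate block the codeword nearest to $q^{-k}\wh x_k$ is $u_{v_k}$. By Lemma~\ref{netlem}, each of these blocks is accurate with probability at most $1/100$.

By Markov's inequality, with probability at least $0.98$ at most half of them are accurate. Using $q\ge e^{-2\gamma}$ and $\|x^*\|^2\le1/\gamma$, we then have
\[
\|\wh x-x^*\|^2\ge\frac J2\cdot\frac{q^{2T}}4\ge\frac{e^{-4\gamma T}}{8\gamma}\ge\frac{9\epsilon}{8\gamma}>\epsilon\|x^*\|^2 .
\]
Finally, $DT/4=\Omega(D\sqrt{\alpha Q}\ln\frac1\epsilon)$.
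\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Let $3$ divide $n$, and let $\mc A$ and $\mc B$ be the first and last thirds of $\{1,\dots,n\}$. The undirected path with edge weights $1/3$ has $1-\sigma=\Theta(n^{-2})$ and $D\ge n/3$.

For the directed case, let a matrix $P$ move mass $(n-i)/n$ from $i$ to $i+1$, mass $1/n$ from $i$ to $1$, and mass $(i-1)/n$ from $i$ to itself. It is doubly stochastic, and its graph has $D\ge n/3$. For $W=(I+P)/2$ and $y\perp\mathbf 1$,
\begin{align*}
\|y\|^2-\|Wy\|^2&\ge\tfrac12\ip{y}{(I-P)y}=\tfrac14\textstyle\sum_{i,j}P_{ij}(y_i-y_j)^2\\
&\ge\tfrac1{4n}\textstyle\sum_i(y_i-y_1)^2\ge\tfrac1{4n}\|y\|^2 .
\end{align*}
So $1-\sigma\ge1/(8n)$, and $D=\Omega(1/(1-\sigma))$. Also $W^{D-1}$ has a zero entry, so $\sigma^{D-1}\ge1/n$ and $\sigma\to1$. Now apply Theorem~\ref{T1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Use the instance with accuracy parameter $e^{-40}$. The norm $\|x^*\|\ge1$ does not depend on the tables. With at most $cD/\gamma$ rounds, strong convexity leaves a gap of $\Omega(\mu\|x^*\|^2)$ with probability $0.98$. This is $\Omega(\gamma^2L\|x^*\|^2)$, which gives the first bound after rescaling $x$.

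For the second, let $\phi$ be the sum of distance terms held by a node. The proof of Lemma~\ref{minimizer} shows that $G_0:=\|\nabla\phi(x^*)\|=\mc O(\mu\|x^*\|/\gamma)$, and $G_0$ does not depend on the tables. Replace $\phi$ by $\inf_y\{\phi(y)+G_0\|\cdot-y\|\}$. This function is convex and $G_0$-Lipschitz, and $\nabla\phi(x^*)$ remains a subgradient at $x^*$. So the minimizer and the strong convexity are preserved. On the ball of radius $\|x^*\|$, every cost now has Lipschitz constant at most $G=C\mu\|x^*\|/\gamma$. The gap is $\Omega(\gamma G\|x^*\|)$, as required.
\end{proof}

\section{Analysis for Problems with Explicit Data}\label{data}
\begin{proof}[Proof of Theorem~\ref{T2}]
Let $H=4(T+1)$ and $\eta=1/(2H)$, and take the largest $T$ with $(T+1)w<p$. Since $w=\Theta(T^2\ln M)$, we have $T=\Omega((p/\ln(nbp))^{1/3})$ and $T\ge8$. Consider the affine residuals
\begin{gather*}
\ell_{k,v}(x)\quad(1\le k\le T,\ v\in\mc V),\\
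\ip{u_{v_0}}{x_0}-H,\qquad \tfrac{\sqrt w}H(x_T)_l\quad(1\le l\le w).
\end{gather*}
Give those in the first line to $\mc A$ for odd $k$ and to $\mc B$ for even $k$. Those in the second line are public. Repeat public residuals until all nodes hold equally many.

At the point $x^\circ$ with blocks $Hu_{v_k}$, the residuals $\ell_{k,v_{k-1}}$ vanish. The other $\ell_{k,v}$ have absolute value at most $2\eta H=1$, and so do the public residuals.

Conversely, call $x$ \emph{good} if all residuals have absolute value at most $2$. Summing along the path, a good point satisfies
\[
\ip{u_{v_T}}{x_T}\ge H-2(T+1)=H/2,\qquad \|x_T\|\le2H .
\]
Suppose that $r$ codewords have inner product at least $H/2$ with $x_T$. Their sum has squared norm at most $r+\eta r^2$, so $r^2/4\le4(r+\eta r^2)$. As $\eta\le1/32$, this gives $r\le32$. A random choice among these codewords identifies $v_T$ with probability at least $1/32$. By Lemma~\ref{netlem}, a protocol with at most $DT/4$ rounds therefore finds a good point with probability at most $0.32$. It remains to show that each task yields a good point.

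\emph{Task (a).} The optimum is at most $1$, so a $2$-approximate minimizer is good.

\emph{Task (b).} For each residual $\ip ax-y$, form the two vectors $(\pm a,(2\mp y)/H)$. Their inner products with $(x,\xi)$ are
\[
2\xi/H\pm\big(\ip ax-y\xi/H\big).
\]
If all of these are positive, then $\xi>0$ and $Hx/\xi$ is good. At $(x^\circ,H)$, whose norm is $H\sqrt{T+2}$, they are all at least $1$. The vectors have norm $\mc O(\sqrt{\ln M})$. After normalization they therefore have margin $\Omega((T^3\ln M)^{-1/2})$, which is at least $\gamma_0:=c/\sqrt p$.

\emph{Task (c).} Use the vectors of (b), with $\lambda=\gamma_0^2/(4N\ln^2(8N))$. Scale the separator to length $\ln(8N)/\gamma_0$. There the average loss and the regularizer are each at most $1/(8N)$. So a solution of (c) has objective value at most $1/(2N)<(\ln2)/N$. No sample can then have $\ip{\theta_j}x\le0$, and the point solves (b).
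\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
Two adjacent nodes simulate a pass in two rounds by exchanging the contents of the memory. Apply Theorem~\ref{T2} with $n=2$ and $D=1$.
\end{proof}

\section{Analysis for Few Data Sites}\label{fixed}
\subsection{The protocol}
Normalize $G=R=1$, and let $\mathbb B$ be the unit ball. Site $i$ keeps a vector $\theta_i$, with $\sum_i\theta_i=0$, and all sites share a number $\beta>0$. Let $\nu_i$ be the distribution on $\mathbb B$ with density proportional to $e^{-g_i}$, where
\[
g_i(x)=\beta f_i(x)-\ip{\theta_i}{x}.
\]
Let $m_i$ be its mean and $H_i$ the inverse of its covariance. The protocol increases $\beta$ while keeping the means close together. This is path following with entropic barriers~\cite{BE,AH}, which~\cite{Dong} also uses for decomposable problems. To save bandwidth, a root node keeps only lazily updated copies of the $H_i$. Lazy updates are standard in interior-point methods, and the link between Hessian stability and isoperimetry is from~\cite{LLV}. Below, $\rho$ is a small absolute constant.

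\begin{algorithm}
\caption{Protocol for $s$ sites}\label{alg}
\begin{algorithmic}[1]
\Require $\beta=\rho^2/s$; $\theta_i=0$; the root receives an estimate $\wt H_i$ of each $H_i$.
\While{$\beta<10p/\epsilon$}
\State Multiply $\beta$ and every $\theta_i$ by $1+\rho/\sqrt{sp}$.
\State Site $i$ estimates $m_i,H_i$ by $\wh m_i,\wh H_i$, using samples from $\nu_i$.
\State While $\wt H_i^{-1}\wh H_i$ has an eigenvalue outside $[\frac12,2]$, site $i$ sends the root the rank-one update of $\wt H_i$ that moves it to $1$.
\State Solve $\sum_i\wh H_i(x-\wh m_i)=0$ iteratively, with preconditioner $\wt H=\sum_i\wt H_i$.
\State Set $\theta_i\gets\theta_i+\wh H_i(x-\wh m_i)$.
\EndWhile
\State Output $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Auxiliary results}
We use the following facts about a random vector $X\in\R^p$ with log-concave density proportional to $e^{-g}$.
\begin{enumerate}[(F1)]
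\item A linear marginal $Z$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>t)\le e^{1-t}$~\cite{LV07}.
\item $\E g(X)\le\inf g+p$~\cite{BM1}. Also, $\mathbb P(|g(X)-\E g(X)|\ge t\sqrt p)\le2e^{-ct}$~\cite{BM2}.
\item If $X$ has identity covariance, then for smooth $\phi$ we have $\operatorname{Var}\phi(X)\le C\ln(2p)\,\E\|\nabla\phi(X)\|^2$~\cite{Klartag}.
\item If $g$ is convex and $K$-Lipschitz on $\mathbb B$, one can sample from $e^{-g}$ on $\mathbb B$ to total variation $\zeta$ with a number of evaluations polynomial in $p$, $\ln(2+K)$ and $1/\zeta$~\cite{LV06}.
\end{enumerate}

\begin{lem}\label{tilt}
Let $X$ be log-concave with mean $0$ and covariance $I$. Let $\omega=\omega(X)$ be centered, with $\E e^{|\omega|/\delta}\le2$ for some $\delta\le c$. Reweight the law of $X$ by $e^\omega$. The new mean is $\E[\omega X]+\mc O(\delta^2)$ and has norm $\mc O(\delta)$. The new covariance $\Sigma$ satisfies
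\[
\|\Sigma-I\|=\mc O(\delta),\qquad\|\Sigma-I\|_*=\mc O\big(\delta\sqrt{p\ln(2p)}\big).
\]
\end{lem}
\begin{proof}
By Taylor's formula, the density $r=e^\omega/\E e^\omega$ satisfies $\|r-1-\omega\|_{L^2}=\mc O(\delta^2)$ and $\|r-1\|_{L^2}=\mc O(\delta)$. Testing against $\ip vX$ for unit $v$ gives the claims about the mean. In general, the expectation of $\phi(X)$ changes by $\mc O(\delta)$ standard deviations. For $\phi=\ip vX^2$, the variance is $\mc O(1)$ by (F1). For $\phi=X^\top UX$ with $\|U\|\le1$, it is $\mc O(p\ln(2p))$ by (F3). Take suprema over $v$ and $U$, and subtract the outer product of the new mean.
\end{proof}

\begin{lem}\label{gap}
Suppose that $\sum_i\theta_i=0$ and $\|x-m_i\|_{H_i}\le1/4$ for all $i$. Then $x\in\mathbb B$, its error is at most $10p/\beta$, and $\sum_i\|\theta_i\|\le s(2\beta+10p)$. Moreover, for any $\beta,\theta_i$,
\[
I\preceq H_i\preceq100(p+\beta+\|\theta_i\|)^2I.
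\]
\end{lem}
\begin{proof}
By (F2) and Markov's inequality, the closed convex set $\{y\in\mathbb B:g_i(y)\le\min_{\mathbb B}g_i+10p\}$ has measure at least $0.9$. By (F1), every half-space containing $x$ has measure at least $1/e-1/4>0.1$. So the set contains $x$, and $g_i(x)\le g_i(y)+10p$ for all $y\in\mathbb B$.

Summing over $i$ with $y$ optimal bounds the error. Taking $y=\theta_i/\|\theta_i\|$ instead gives $\|\theta_i\|\le\ip{\theta_i}x+2\beta+10p$, and we sum again.

The bound $H_i\succeq I$ holds because $\nu_i$ is supported on $\mathbb B$. For the other bound, take a unit vector $v$, with its sign chosen so that $\ip v{m_i}\le0$. Let $\tau=1/(10(p+\beta+\|\theta_i\|))$. The image of $\nu_i$ under $y\mapsto(1-\tau)y+\tau v$ has density at most $e^{0.2}\le2$ with respect to $\nu_i$. So the mean of $\ip vy$ moves by at most one standard deviation. It moves by at least $\tau$, which proves the bound.
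\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{T3}]
The loop has $K=\mc O(\sqrt{sp}\,\Lambda)$ iterations.

\emph{Invariant.} First assume exact estimates and arithmetic. We show that
\begin{equation}\label{inv}
\textstyle\sum_i\|x-m_i\|_{H_i}^2\le\rho^2
\end{equation}
holds after each iteration. It holds initially with $x=0$, by Lemma~\ref{tilt} applied to the uniform law on $\mathbb B$ with $\delta=\mc O(\rho^2/s)$.

Line~2 reweights $\nu_i$ by $\exp(-\rho g_i/\sqrt{sp})$. By (F2), Lemma~\ref{tilt} applies, after whitening, with $\delta=\mc O(\rho/\sqrt s)$. So the left side of~\eqref{inv} remains $\mc O(\rho^2)$. Line~5 minimizes it over $x$. Hence the numbers $\lambda_i=\|x-m_i\|_{H_i}$ satisfy $\sum_i\lambda_i^2=\mc O(\rho^2)$.

Line~6 preserves $\sum_i\theta_i=0$. It is a linear reweighting, with $\delta=\mc O(\lambda_i)$ by (F1), whose first-order effect moves $m_i$ exactly to $x$. By Lemma~\ref{tilt}, the left side of~\eqref{inv} becomes $\mc O(\sum_i\lambda_i^4)=\mc O(\rho^4)$. This restores~\eqref{inv} with room to spare. At termination, Lemma~\ref{gap} gives error at most $\epsilon$.

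\emph{Precision.} By Lemma~\ref{gap}, the quantities $\beta,\|\theta_i\|,\|H_i\|,\|H_i^{-1}\|$ are at most $e^{\mc O(\Lambda)}$ throughout. By (F1), (F4) and Chebyshev's inequality, $(sp\Lambda)^{\mc O(1)}$ oracle calls give all means and covariances to accuracy $\rho^2/(sp)^2$ in whitened coordinates, with overall probability $0.9$. These errors add $\mc O(\rho^4)$ to the left side of~\eqref{inv}.

Solve line~5, and round all transmitted numbers, to accuracy $e^{-C\Lambda}$. This needs $\mc O(\Lambda)$ bits per number, and for large $C$ the errors are negligible in every local norm. To keep $\sum_i\theta_i=0$ exactly, round the increments in line~6, add them up, and subtract their sum at site~$1$.

\emph{Rounds.} A broadcast or a sum over a shortest-path tree takes $\mc O(\Delta)$ rounds. After line~4, $\wt H$ is within a factor of two of $\sum_i\wh H_i$. The iteration
\[
x\gets x-\tfrac12\wt H^{-1}\textstyle\sum_i\wh H_i(x-\wh m_i)
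\]
therefore contracts by $3/4$ in the $\wt H$-norm. So line~5 costs $\mc O(K\Lambda\Delta)$ rounds in total.

To count the updates in line~4, we use
\[
d(A,B)=\textstyle\sum_{j=1}^p|\ln\lambda_j(A^{-1}B)|,
\]
which is a metric on positive definite matrices~\cite[Sec.~6.4]{Bhatia}. Suppose that $\wh H_iv=\lambda\wt H_iv$ and $v^\top\wt H_iv=1$. The update adds $(\lambda-1)\wt H_ivv^\top\wt H_i$ to $\wt H_i$. It replaces $\lambda$ by $1$ and preserves the other eigenvalues. Even after rounding, it reduces $d(\wt H_i,\wh H_i)$ by at least $1/2$.

By Lemma~\ref{tilt}, between consecutive iterations $\sum_id(\wt H_i,\wh H_i)$ grows by at most
\[
\mc O(1)+\mc O\big(\sqrt{p\ln(2p)}\big)\textstyle\sum_i\big(\lambda_i+\rho/\sqrt s\big)=\mc O(\sqrt{sp\Lambda}).
\]
So there are $\mc O(K\sqrt{sp\Lambda})=\mc O(sp\Lambda^2)$ updates. The initial matrices take another $sp$ vectors. By pipelining, any $r$ vectors reach the root in $r+\Delta$ rounds. Adding these costs proves the theorem.
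\end{proof}

The last proof uses a convex body that plays the role of the wall function in~\cite{BJLLS}.

\begin{proof}[Proof of Theorem~\ref{T4}]
Let $T=\lfloor\frac18\sqrt{p/\ln(4pS)}\rfloor\ge16$. Let $e_1,\dots,e_T$ be a uniformly random orthonormal system, and put $e_{T+1}=0$. Define
\begin{align*}
K_r&=\operatorname{conv}\big(2T\,\mathbb B\cup\{\pm4T^2e_k:k\le r\}\big),\\
L_k&=\{x:\ip{e_k-e_{k+1}}x\le2\}.
\end{align*}
Let $C_A$ be the intersection of $K_T$ with the $L_k$ of odd index, and $C_B$ its intersection with those of even index. The sites hold
\[
f_A=\dist(\cdot,C_A)+|\ip{e_1}\cdot-2T|,\qquad f_B=\dist(\cdot,C_B).
\]
Both vanish at $\sum_k2(T+1-k)e_k$. We may take $G=2$ and $R=2T^{3/2}$. Then $\epsilon\le1/p$ forces a successful output to satisfy $f_A(\wh x)+f_B(\wh x)\le1/2$.

Reveal $e_1$ to everyone. Each oracle answer is then determined by a projection onto $C_A$ or $C_B$. Order the calls by the turns of Section~\ref{general}, so that Bob has the odd turns and Alice the even ones. The constraint $L_r$ does not belong to the party that has turn $r$.

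Consider an \emph{idealized} run in which, during turn $r$, the oracle projects onto the intersection of $K_r$ with that party's $L_k$, $k<r$. Everything up to this turn depends only on the random bits and $e_1,\dots,e_r$. Let $y$ be the answer to a query $x$. The origin is interior to all these sets, so $x-y$ is the sum of a normal $\nu$ to $K_r$ at $y$ and of normals to the half-spaces. Choose $\nu$ with least norm.

Given the past, each $e_k$ with $k>r$ is uniform on the unit sphere orthogonal to $e_1,\dots,e_r$. The component of $y$ in that subspace has norm at most $2T$. By concentration on the sphere,
\begin{equation}\label{hidden}
|\ip{e_k}y|\le1,\quad|\ip{e_k}\nu|\le\frac{\|\nu\|}{2T}\qquad\text{for all }k>r,
\end{equation}
except with probability $4Te^{-(p-T)/(8T^2)}\le4T(4pS)^{-4}$.

Under~\eqref{hidden}, $y$ lies in every $L_k$ with $k>r$. Also, $\ip\nu{\pm4T^2e_k}\le2T\|\nu\|\le\ip\nu y$, so $\nu$ is normal to $K_T$ at $y$. Hence $y$ is the true projection.

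Treat $\wh x$ as one more query by Alice. If the protocol has $t\le DT/8$ rounds, this query occurs in a turn $r\le2\lceil t/D\rceil+2\le T/2$. By a union bound, with probability at least $3/4$, condition~\eqref{hidden} holds for all $S+1$ queries, and the idealized run coincides with the true one.

On this event, a successful output would satisfy $\ip{e_1}{\wh x}\ge2T-\frac12$, $\ip{e_k-e_{k+1}}{\wh x}\le3$ for all $k$, and $\ip{e_{r+1}}{\wh x}\le\frac32$. These imply $2T\le3r+2$, which contradicts $r\le T/2$.
\end{proof}

\section{Conclusions}\label{concl}
We have shown that the classical round lower bounds of decentralized convex optimization hold for every protocol, once the local datasets are large compared with the messages. Unlimited local computation and polynomially large summaries do not improve on the worst-case rate of Nesterov's method. They also do not reduce linear programming or logistic regression to polylogarithmically many rounds. Two questions remain: whether high accuracy requires $p^{1/3}$ or $p^{1/2}$ exchanges, or something in between, and whether $\wt{\mc O}(p+\Delta\sqrt p)$ rounds suffice for any number of sites.

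\begin{thebibliography}{99}\footnotesize
\bibitem{XKK} R. Xin, U. A. Khan, and S. Kar, ``Variance-reduced decentralized stochastic optimization with accelerated convergence,'' arXiv:1912.04230, 2019.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{Scaman17} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{Scaman18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{NeurIPS}, 2018.
\bibitem{HBM} H. Hendrikx, F. Bach, and L. Massouli\'e, ``An optimal algorithm for decentralized finite-sum optimization,'' \emph{SIAM J. Optim.}, 2021.
\bibitem{YK} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
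\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{KA} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{NeurIPS}, 2021.
\bibitem{VWW} S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{SODA}, 2020.
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{STOC}, 2024.
\bibitem{AKZ} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' in \emph{PODS}, 2019.
\bibitem{ACK} S. Assadi, Y. Chen, and S. Khanna, ``Polynomial pass lower bounds for graph streaming algorithms,'' in \emph{STOC}, 2019.
\bibitem{LS} Y. T. Lee and A. Sidford, ``Path finding methods for linear programming,'' in \emph{FOCS}, 2014.
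\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' in \emph{NeurIPS}, 2020.
\bibitem{JLS} A. Jambulapati, Y. P. Liu, and A. Sidford, ``Improved iteration complexities for overconstrained $p$-norm regression,'' in \emph{STOC}, 2022.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{Yeh} A. Yehudayoff, ``Pointer chasing via triangular discrimination,'' \emph{Combin. Probab. Comput.}, 2020.
\bibitem{NDP} D. Nanongkai, A. Das Sarma, and G. Pandurangan, ``A tight unconditional lower bound on distributed random walk computation,'' in \emph{PODC}, 2011.
\bibitem{AgS} P. K. Agarwal and R. Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' in \emph{SODA}, 2010.
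\bibitem{Feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{BE} S. Bubeck and R. Eldan, ``The entropic barrier: A simple and optimal universal self-concordant barrier,'' in \emph{COLT}, 2015.
\bibitem{AH} J. Abernethy and E. Hazan, ``Faster convex optimization: Simulated annealing with an efficient universal barrier,'' in \emph{ICML}, 2016.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' arXiv:2208.03811, 2022.
\bibitem{LLV} A. Laddha, Y. T. Lee, and S. Vempala, ``Strong self-concordance and sampling,'' in \emph{STOC}, 2020.
\bibitem{LV07} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, 2007.
\bibitem{BM1} S. Bobkov and M. Madiman, ``The entropy per coordinate of a random vector is highly constrained under convexity conditions,'' \emph{IEEE Trans. Inf. Theory}, 2011.
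\bibitem{BM2} S. Bobkov and M. Madiman, ``Concentration of the information in data with log-concave distributions,'' \emph{Ann. Probab.}, 2011.
\bibitem{Klartag} B. Klartag, ``Logarithmic bounds for isoperimetry and slices of convex sets,'' \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{LV06} L. Lov\'asz and S. Vempala, ``Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization,'' in \emph{FOCS}, 2006.
\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton Univ. Press, 2007.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
\end{thebibliography}
\end{document}
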